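\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Time Reversal in Semimartingale Optimal Transport]{Time Reversal in Semimartingale Optimal Transport: A Characterisation of the Kantorovich and Schr\"odinger Problems}
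\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Entropic optimal transport; Schr\"odinger problem; semimartingale optimal transport; time reversal; weak optimal transport.}
\subjclass[2020]{49Q22, 93E20, 60G51, 39B22, 94A17.}

\begin{abstract}
We ask which semimartingale optimal transport problems are reversible, meaning that their value differs from that of some transport problem run in the opposite direction by a function of the initial law plus a function of the terminal law. Under a regularity and a non-degeneracy condition on the value, we prove that the only reversible problems are the Monge--Kantorovich problems and the entropic ones. Nothing is assumed about the two boundary terms. The drift, the volatility and the jumps may all be controlled, and the cost may depend measurably on time and on the past. The theorem also applies to weak transport costs. For homogeneous running costs, we show that reversibility on short horizons forces the cost either to forbid all noise or to be the relative entropy rate with respect to a L\'evy process, up to constants. As applications, the Schr\"odinger--Bass problem is irreversible, and quadratically regularised transport is not the value of any regular semimartingale transport problem, even up to boundary terms.
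\end{abstract}

\maketitle

\section{Introduction}
Given probability measures $\mu,\nu$ on $\R^d$ and a cost $k$, the Monge--Kantorovich problem minimises $\int k\,\dd\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. It has no preferred direction, since a coupling can be transposed. Likewise, in the dynamical formulation of Benamou and Brenier~\cite{BB}, a flow can be run backwards with the same action.

Noise appears to destroy this symmetry. In the problem of Mikami and Thieullen~\cite{MT}, the process $\dd X_t=b_t\,\dd t+\dd W_t$ is steered from $\mu$ to $\nu$ by a drift that sees the past but not the future. Yet for the running cost $\frac12|b|^2$, which gives Schr\"odinger's problem, the minimal cost $V$ satisfies
\begin{equation}\label{schr}
V(\mu,\nu)+\Ent(\mu)=V(\nu,\mu)+\Ent(\nu),\qquad \Ent(\rho\,\dd x):=\int\rho\log\rho\,\dd x .
\end{equation}
This identity is behind the time-symmetric fluid-dynamical form of the problem; see~\cite{Fo,Le14,CGP}. It persists for L\'evy processes, with the dual process on the right-hand side; see~\cite{PZ} for reversible bridges with jumps.

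Semimartingale optimal transport contains both examples. Tan and Touzi~\cite{TT} allowed the volatility to be controlled, and Liu and Neufeld~\cite{LN} added the jumps. Hou and Liu~\cite{HL} recently studied
\begin{equation}\label{SOT}
V(\mu,\nu)=\inf_{\PP}J(\PP),\qquad J(\PP)=\E^{\PP}\Bigl[\int_0^1L\bigl(t,X,b_t^{\PP},c_t^{\PP},F_t^{\PP}\bigr)\,\dd t\Bigr],
\end{equation}
for convex, path-dependent costs with no regularity in time. They present classical transport and Schr\"odinger bridges as special cases, next to martingale and weak transport. Once these problems belong to one family, we can ask which other members share the symmetry. \emph{For which $L$ are there a second problem $\tV$ and functionals $S_0,S_1$ such that}
\begin{equation}\label{rev}
V(\mu,\nu)+S_0(\mu)=\tV(\nu,\mu)+S_1(\nu)\,?
\end{equation}
The condition concerns optimal values only. It does not say that the optimal processes are time reversals of each other. The functionals $S_0,S_1$ need not be local, convex or even measurable.

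Our first result, Theorem~\ref{main}, answers the question for problems that can reach every bounded compactly supported density, are stable in the initial law, and do not forget it. For such problems, \eqref{rev} holds if and only if
\[
V(\mu,\nu)=\inf_\pi\Bigl\{\int k\,\dd\pi+\eps H(\pi\,|\,\mu\otimes\mathrm{Leb})\Bigr\}
\]
for a function $k$ and a constant $\eps\ge0$, where $H$ is relative entropy. Both the entropy and the existence of a single temperature $\eps$ are conclusions. One time horizon is enough.

Our second result, Theorem~\ref{dynamic}, identifies the running cost when it depends on the characteristics alone and the problem is reversible on short horizons. Either all noise is forbidden, or the cost is a relative entropy rate with respect to a L\'evy process. Thus the Hamilton--Jacobi--Bellman equation is of first order or is linearised by the Hopf--Cole transformation.

The closest earlier work we know is that of Bowles and Ghoussoub~\cite{BG}. They distinguish forward from backward ``linear transfers'', which correspond to the weak transport costs of Gozlan, Roberto, Samson and Tetali~\cite{GRST} in the two directions. They list the Monge--Kantorovich and Schr\"odinger costs as two-sided examples. We are not aware of a converse that allows for unknown boundary terms. Our proof passes through a restricted form of Acz\'el's bisymmetry equation~\cite{Ac} and through the chain rule that Faddeev~\cite{Fa} took as an axiom for entropy. Here both have to be derived from \eqref{rev}. Rigidity theorems in a similar spirit are due to Kupper and Schachermayer~\cite{KS}, for law-invariant time-consistent risk measures, and to Hu and Li~\cite{HuLi}, for mutual independence under sublinear expectations. Mielke, Peletier and Renger~\cite{MPR} relate time symmetry of action functionals to gradient flow structures.

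Section~\ref{s2} sets up the problem and states the first result. Section~\ref{s3} extracts a functional equation from \eqref{rev} and solves it. Section~\ref{s4} deduces the chain rule and completes the proof. Section~\ref{s5} treats homogeneous running costs, and Section~\ref{s6} gives three applications.

\section{The reversal problem}\label{s2}
We use the setting of~\cite{LN,HL}. Let $X$ be the canonical process on the Skorokhod space over $[0,1]$, and fix a continuous truncation function $h$. Let $\mathfrak P(\mu)$ be the set of laws $\PP$ under which $X_0\sim\mu$ and $X$ is a semimartingale with absolutely continuous characteristics. Their densities $\theta^{\PP}=(b^{\PP},c^{\PP},F^{\PP})$ take values in $\R^d\times\mathbb S_+^d\times\mathcal L$, where $\mathcal L$ is the set of L\'evy measures. The infimum in \eqref{SOT} runs over the $\PP\in\mathfrak P(\mu)$ with $X_1\sim\nu$. The cost $L(t,\omega,\theta)\in[0,+\infty]$ is convex in $\theta$ and measurable for the product of the predictable and Borel $\sigma$-fields. A constraint $\theta\in\Theta$ is encoded by setting $L=+\infty$ outside $\Theta$.

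Let $\cP_c$ be the set of compactly supported probability measures on $\R^d$, and $\D\subset\cP_c$ the set of those with a bounded density. For a bounded Borel set $K$, let $\cP(K)$ and $\D(K)$ consist of the elements of $\cP_c$ and $\D$ carried by $K$. We write $|E|$ for Lebesgue measure, $\nu(\phi)=\int\phi\,\dd\nu$ and $\nu_E=\nu(\,\cdot\,|E)$.

The feature of \eqref{SOT} that matters to us is that the controller knows the starting point.

\begin{de}
A function $W$ on $\D\times\D$ or $\cP_c\times\D$, with values in $(-\infty,+\infty]$, is a \emph{transport cost} if each $W(\mu,\cdot)$ is bounded below on each $\D(K)$ and
\begin{equation}\label{split}
W\Bigl(\sum_ip_i\mu_i,\nu\Bigr)=\inf\Bigl\{\sum_ip_iW(\mu_i,\nu_i)\Bigm|\nu_i\in\D,\ \sum_ip_i\nu_i=\nu\Bigr\}
\end{equation}
for every finite convex combination with positive weights.
\end{de}

A transport cost is jointly convex. Weak transport costs that are nonnegative and convex in the measure are examples; compare the restriction property in~\cite[Proposition~4.2]{BBP}.

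\begin{lem}\label{SOTsplit}
The value \eqref{SOT} satisfies \eqref{split} for arbitrary probability measures. In particular, it is a transport cost.
\end{lem}
\begin{proof}
Let $\mu=\sum p_i\mu_i$ and $\PP\in\mathfrak P(\mu)$. The laws $\PP_i=\frac{\dd\mu_i}{\dd\mu}(X_0)\,\PP$ have the same characteristics as $\PP$, so $J(\PP)=\sum p_iJ(\PP_i)$. This gives ``$\ge$''.

Conversely, let $\PP_i\in\mathfrak P(\mu_i)$ and $\PP=\sum p_i\PP_i$, and let $Z^i$ be the density process of $\PP_i$ with respect to $\PP$. By~\cite[Theorem~III.3.40]{JS}, $\PP\in\mathfrak P(\mu)$ and $\theta^{\PP}_t=\sum p_iZ^i_{t-}\theta^{\PP_i}_t$. Since $L$ is convex and predictable,
\[
J(\PP)\le\sum_ip_i\,\E^{\PP}\Bigl[\int_0^1Z^i_{t-}L(t,X,\theta_t^{\PP_i})\,\dd t\Bigr]=\sum_ip_iJ(\PP_i).\qedhere
\]
\end{proof}

\begin{de}
We call $V$ \emph{reversible} if there are a transport cost $\tV$ on $\D\times\D$ and functions $S_0,S_1:\D\to\R$ such that \eqref{rev} holds for all $\mu,\nu\in\D$.
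\end{de}

In particular, $\tV$ may be the value of any problem of the form \eqref{SOT}. Our two assumptions involve $V$ only. Put $C_x(\nu):=V(\delta_x,\nu)$.

\begin{ass}\label{R}
For every compact $K$ and every $\nu\in\D$, the function $V(\cdot,\nu)$ is finite and weakly continuous on $\cP(K)$. For every $x$, the function $C_x$ is lower semicontinuous in total variation on $\D(K)$.
\end{ass}

\begin{ass}\label{N}
At least one of the following holds.
\begin{itemize}
\item[(1)] If $\nu,\nu'\in\D$ are distinct, then $V(\cdot,\nu)-V(\cdot,\nu')$ is not constant on $\cP_c$.
\item[(2)] $V$ is invariant under simultaneous translation of both marginals, and $C_x(\nu_*)\to+\infty$ as $|x|\to\infty$ for some $\nu_*\in\D$.
\end{itemize}
\end{ass}

Let $\Pi_b(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$ with a bounded density on $\R^{2d}$. The main theorem is proved in Sections~\ref{s3} and~\ref{s4}.

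\begin{thm}\label{main}
Let $V$ be the value \eqref{SOT}, or any nonnegative transport cost on $\cP_c\times\D$. Under Assumptions~\ref{R} and~\ref{N}, the following are equivalent.
\begin{itemize}
\item[(a)] $V$ is reversible.
\item[(b)] There are $\eps\ge0$ and functions $k_x\in L^1_{\rm loc}(\R^d)$ such that
\[
C_x(\nu)=\nu(k_x)+\eps\Ent(\nu),\qquad x\in\R^d,\ \nu\in\D.
\]
\item[(c)] There are $\eps\ge0$ and $k\in L^1_{\rm loc}(\R^{2d})$ such that
\begin{equation}\label{EOT}
V(\mu,\nu)=\inf_{\pi\in\Pi_b(\mu,\nu)}\Bigl\{\int k\,\dd\pi+\eps H(\pi\,|\,\mu\otimes\mathrm{Leb})\Bigr\},\qquad\mu,\nu\in\D.
\end{equation}
\end{itemize}
With $\eps$ as in {\rm(b)}, one may take $S_0=S_1=\eps\Ent$, and every admissible $S_1$ differs from $\eps\Ent$ by an affine function.
\end{thm}

\begin{rem}
If $k$ is continuous, the usual block approximation shows that the infimum in \eqref{EOT} may be taken over all couplings. Both assumptions hold for deterministic transport with a finite, convex, coercive Lagrangian $\ell(b)$. They also hold for the Schr\"odinger problem of any L\'evy process with a continuous positive density, such as Brownian motion or a symmetric stable process. Assumption~\ref{N} cannot be dropped; see Remark~\ref{bottleneck}.
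\end{rem}

\begin{rem}
Assumption~\ref{R} excludes martingale constraints and the bounded sets $\Theta$ of~\cite[Assumption~2.1]{HL}. For bounded sets there is a simpler obstruction, once marginals of unbounded support are admitted. Bounded characteristics give a uniform bound on $\E[|X_1-X_0|\mid X_0]$, so no law of unbounded support can be carried to a compactly supported one. Every L\'evy process with $(c,F)\ne(0,0)$ does the opposite. Hence two such problems with bounded costs can have transposed domains only if neither admits any noise.
\end{rem}

When the drift can be shifted freely, the assumptions follow from lower semicontinuity of $V$ and from reversibility itself.

\begin{prop}\label{free}
Let $L=\ell(t,b,c,F)$. Suppose that, for a constant $M$ and a finite nondecreasing function $\varrho\ge0$ with $\varrho(0+)=0$,
\begin{gather}
\ell(t,b+v,c,F)\le(1+\varrho(|v|))\,\ell(t,b,c,F)+\varrho(|v|),\label{shift}\\
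|b|+|c|+\int|z|^2\wedge|z|\,F(\dd z)\le M(1+\ell(t,b,c,F)).\label{growth}
\end{gather}
Suppose that $V$ is weakly lower semicontinuous and finite at some point of $\cP_c\times\cP_c$. If $V$ is reversible, or finite on $\D\times\D$, then Assumptions~\ref{R} and~\ref{N} hold.
\end{prop}
\begin{proof}
Adding $(1-t)(x'-x)$ to the paths gives $C_{x'}\le(1+\varrho(|x-x'|))C_x+\varrho(|x-x'|)$. Let $\PP$ connect $\mu$ to $\nu$, let $\pi_x$ be the law of $X_1$ given $X_0=x$, and let $\xi\sim\mu$ and $\xi'\sim\mu'$. Conditioning on $X_0$ shows that $\E[C_\xi(\pi_\xi)]\le J(\PP)$. Jensen's inequality for the convex, lower semicontinuous function $V$ gives
\[
V(\mu',\nu)\le\E[C_{\xi'}(\pi_\xi)]\le\E\bigl[(1+\varrho(|\xi-\xi'|))C_\xi(\pi_\xi)+\varrho(|\xi-\xi'|)\bigr].
\]
So $V(\cdot,\nu)$ is finite either everywhere or nowhere on $\cP_c$. In the first case call $\nu$ reachable. Then Skorokhod's representation and dominated convergence show that $V(\cdot,\nu)$ is upper semicontinuous, hence continuous, on each $\cP(K)$.

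Suppose that $V$ is reversible, and let $\nu_0\in\cP_c$ be reachable. By translation invariance and Jensen's inequality, the convolution $\nu\in\D$ of $\nu_0$ with the uniform law on a ball is reachable. Given $\nu'\in\D$, take the ball so large that $\nu=q\nu'+(1-q)\nu''$ with $q\in(0,1)$ and $\nu''\in\D$. By \eqref{rev}, $\tV(\nu,\mu)$ is finite for $\mu\in\D$. By \eqref{split}, $\tV(\nu',\mu')$ is finite for some $\mu'\in\D$. By \eqref{rev} again, $\nu'$ is reachable. This proves Assumption~\ref{R}.

Finally, \eqref{growth} bounds $|x-\int y\,\nu(\dd y)|$ by a multiple of $1+C_x(\nu)$, which gives Assumption~\ref{N}(2).
\end{proof}

\section{Reduction to a functional equation}\label{s3}
In this section and the next, up to Subsection~\ref{endproof}, $V$ is a nonnegative reversible transport cost satisfying Assumption~\ref{R}. We concentrate the initial law near one point, and then near two points. The terms $S_0$ and $\tV$ may diverge in these limits, but \eqref{split} for $\tV$ leaves a constraint on $V$.

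\subsection{One starting point}
\begin{lem}\label{represent}
Let $a:\D\to\R$ be affine. Suppose that on each $\D(K)$ it is a difference of two real functions that are lower semicontinuous in total variation. Then $a(\nu)=\nu(w)$ for a unique $w\in L^1_{\rm loc}(\R^d)$.
\end{lem}
\begin{proof}
Uniqueness is clear, so we may work on a ball $K$. Extend $a$ linearly to $L^\infty(K)$. The set $\{1\le\rho\le3\}$ is complete for the $L^1$ distance, and on it $a$ is a difference of two lower semicontinuous functions. By Baire's theorem, the restriction of $a$ to this set is continuous at some $\rho_*$.

Let $0\le g_n\le1$ and $\int g_n\to0$. Then $\rho_*+g_n\mathbf 1_{\{\rho_*\le2\}}$ and $\rho_*-g_n\mathbf 1_{\{\rho_*>2\}}$ belong to the set and converge to $\rho_*$, so $a(g_n)\to0$. Hence $E\mapsto a(\mathbf 1_E)$ is an absolutely continuous signed measure, and its density represents $a$.
\end{proof}

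\begin{lem}\label{one}
For every $x$, the function $a_x:=C_x-S_1$ is affine on $\D$.
\end{lem}
\begin{proof}
Fix $q\in(0,1)$ and $\nu=q\nu_1+(1-q)\nu_2$. For each $\nu'\in\{\nu,\nu_1,\nu_2\}$, \eqref{rev} and Assumption~\ref{R} give
\[
\tV(\nu',\mu)=a_x(\nu')+S_0(\mu)+o(1)\qquad(n\to\infty),
\]
uniformly in $\mu\in\D(B(x,1/n))$. Let $\mu^n$ be uniform on this ball. Applying \eqref{split} to $\tV(\nu,\mu^n)$, we obtain
\[
a_x(\nu)=qa_x(\nu_1)+(1-q)a_x(\nu_2)+\gamma_n+o(1),
\]
where
\[
\gamma_n=\inf\{qS_0(\mu_1)+(1-q)S_0(\mu_2)\mid q\mu_1+(1-q)\mu_2=\mu^n\}-S_0(\mu^n).
\]
The number $\gamma_n$ does not depend on $\nu_1,\nu_2$. The choice $\nu_1=\nu_2$ shows that $\gamma_n\to0$.
\end{proof}

Adding an affine function of the first argument to a transport cost gives a transport cost. We may therefore assume that $S_1=S:=C_0$, which is convex and nonnegative. By the two lemmas, there are $w_x\in L^1_{\rm loc}(\R^d)$ with
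\begin{equation}\label{w}
C_x(\nu)=S(\nu)-\nu(w_x),\qquad\nu\in\D.
\end{equation}
For a bounded Borel set $K$ with $|K|>0$, define
\[
\Lambda(\phi)=\Lambda_K(\phi):=\sup_{\nu\in\D(K)}\{\nu(\phi)-S(\nu)\},\qquad\phi\in L^1(K).
\]
This functional is convex and nondecreasing, commutes with the addition of constants, and is continuous along bounded increasing sequences. If $\phi$ is bounded above, then $\Lambda(\phi)$ and $\Lambda(\phi+w_x)$ are finite, because $C_0,C_x\ge0$. Assumption~\ref{R} and the Fenchel--Moreau theorem in $L^1(K)$ give
\begin{equation}\label{FM}
S(\nu)=\sup_{\phi\in L^\infty(K)}\{\nu(\phi)-\Lambda(\phi)\},\qquad\nu\in\D(K).
\end{equation}

\subsection{Two starting points}
Fix $x\ne0$ and write $w=w_x$.

\begin{prop}\label{two}
There is a convex function $f:\R\to\R$, with $0\le f'\le1$, $f(0)=0$ and $f(v)\ge v/2$, such that
\begin{equation}\label{key}
\Lambda\bigl(\phi+f(v+w)\bigr)=\Lambda(\phi)+f\bigl(v+\Lambda(\phi+w)-\Lambda(\phi)\bigr)
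\end{equation}
for every $K$, every $v\in\R$ and every $\phi\in L^1(K)$ that is bounded above.
\end{prop}
\begin{proof}
Put $\mu_p=(1-p)\delta_0+p\delta_x$ and $\Delta(p,\nu)=V(\mu_p,\nu)-S(\nu)$, which is continuous in $p\in[0,1]$. For $0<p<1$, \eqref{split} and \eqref{w} give
\[
\Delta(p,\nu)=\inf_{(1-p)\nu_0+p\nu_1=\nu}\{(1-p)S(\nu_0)+pS(\nu_1)-S(\nu)-p\nu_1(w)\}.
\]
Take $\nu_0=\nu_1=\nu$ for an upper bound. Use convexity of $S$ and $p\nu_1\le\nu$ for a lower bound. This yields
\begin{equation}\label{flat}
|\Delta(p,\nu)+p\alpha|\le\nu(|w-\alpha|),\qquad p\in[0,1],\ \alpha\in\R.
\end{equation}

For large $n$, let $B_n$ be the disjoint union of $B(0,1/n)$ and $B(x,1/n)$. For $\mu\in\D(B_n)$, let $p(\mu)$ be the mass of the second ball, and set
\[
\sigma_n(p)=\inf\{S_0(\mu)\mid\mu\in\D(B_n),\ p(\mu)=p\},\qquad f_n(v)=\sup_{0\le p\le1}\{vp-\sigma_n(p)\}.
\]
By \eqref{rev} with a fixed $\nu$, the function $S_0$ is bounded below on $\D(B_n)$. So $f_n$ is finite and convex. Since $f_n(v)\ge\max\{-\sigma_n(0),v-\sigma_n(1)\}$, the function $f_n(v)-v/2$ attains its minimum at some $v_n$.

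The functions $\hat\sigma_n(p)=\sigma_n(p)-v_np+f_n(v_n)$ have infimum zero. Along a subsequence they $\Gamma$-converge on $[0,1]$ to some $\sigma:[0,1]\to[0,+\infty]$; see~\cite{DM}. Thus
\begin{equation}\label{gamma}
\sup_p\{g(p)-\hat\sigma_n(p)\}\to\sup_p\{g(p)-\sigma(p)\},\qquad g\in C[0,1].
\end{equation}
Define $f(v)=\sup_p\{vp-\sigma(p)\}=\lim_n\{f_n(v+v_n)-f_n(v_n)\}$. It is convex, with $0\le f'\le1$, $f(0)=0$ and $f(v)\ge v/2$.

By \eqref{split} for $\tV$, the function
\[
\nu\mapsto\sup_{\mu\in\D(B_n)}\{(v+v_n)p(\mu)-\tV(\nu,\mu)\}-f_n(v_n)
\]
is affine on $\D$. For fixed $\nu$, uniform continuity of $V(\cdot,\nu)$ gives $\tV(\nu,\mu)=\Delta(p(\mu),\nu)+S_0(\mu)+o(1)$, uniformly in $\mu\in\D(B_n)$. By \eqref{gamma}, these affine functions converge pointwise to
\[
A_v(\nu):=\sup_p\{vp-\Delta(p,\nu)-\sigma(p)\},
\]
so $A_v$ is affine. By \eqref{flat}, $|A_v(\nu)-f(v+\alpha)|\le\nu(|w-\alpha|)$. Decomposing $\nu$ along the level sets of a simple function $\bar w$, we get $|A_v(\nu)-\nu(f(v+\bar w))|\le\nu(|w-\bar w|)$. Hence $A_v(\nu)=\nu(f(v+w))$. Finally, by \eqref{split} for $V$,
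\begin{align*}
\Lambda(\phi+f(v+w))&=\sup_p\Bigl\{vp-\sigma(p)+\sup_{\nu\in\D(K)}\{\nu(\phi)-V(\mu_p,\nu)\}\Bigr\}\\
&=\sup_p\{vp-\sigma(p)+(1-p)\Lambda(\phi)+p\Lambda(\phi+w)\},
\end{align*}
which is \eqref{key}.
\end{proof}

Two applications of \eqref{key} must commute. This determines $f$ up to one parameter.

\begin{prop}\label{temperature}
If $w$ is not a.e.\ constant, there is $\eps\ge0$ such that
\[
f(v)=\eps\log\frac{1+e^{v/\eps}}2\quad\text{if }\eps>0,\qquad f(v)=v^+\quad\text{if }\eps=0.
\]
\end{prop}
\begin{proof}
Choose $K$ on which $w$ is bounded and not a.e.\ constant. The function $\lambda(s)=\Lambda(sw)$ is convex and Lipschitz. It is not affine, since it dominates the functions $s\nu(w)-S(\nu)$, whose slopes are not all equal. It follows that $f$ is not affine. Otherwise $f(v)=v/2$, and \eqref{key} would give $2\lambda(s+\frac12)=\lambda(s)+\lambda(s+1)$ for all $s$.

The function $g(s)=\lambda(s+1)-\lambda(s)$ is continuous, bounded, nondecreasing and not constant. So $\kappa=g(s+1)-g(s)$ takes every value in some interval $(0,\kappa_0]$ as $s$ varies. Fix such an $s$, and put $q_\kappa(u)=(f(u+\kappa)-f(u))/\kappa\in[0,1]$. For $\phi=sw+f(u-g(s)+w)$, \eqref{key} gives
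\[
\Lambda(\phi)=\lambda(s)+f(u),\qquad\Lambda(\phi+w)=\lambda(s+1)+f(u+\kappa).
\]
Applying it again,
\[
\Lambda\bigl(sw+f(u-g(s)+w)+f(v-g(s)+w)\bigr)=\lambda(s)+f(u)+f(v+\kappa q_\kappa(u)).
\]
The left-hand side is symmetric in $u$ and $v$. Therefore so is
\[
G_\kappa(u,v):=\kappa q_\kappa(u)q_\kappa(v)+f(u)-f(u+\kappa q_\kappa(v)).
\]
With $q=q_\kappa(v)$, this is the convexity gap $qf(u+\kappa)+(1-q)f(u)-f(u+q\kappa)$. In terms of the nonnegative measure $f''$,
\[
G_\kappa(u,v)=\kappa\int_{[u,u+\kappa]}\Gamma\Bigl(q_\kappa(v),\frac{t-u}\kappa\Bigr)f''(\dd t),\qquad\Gamma(q,r):=q\wedge r-qr.
\]
Note that $\int_0^1\Gamma(q,r)\,\dd r=q(1-q)/2$. For $\zeta_1,\zeta_2\in C_c(\R)$, the substitution $u=t-\kappa r$ and dominated convergence give
\[
\lim_{\kappa\downarrow0}\frac2{\kappa^2}\iint G_\kappa(u,v)\zeta_1(u)\zeta_2(v)\,\dd u\,\dd v=\int\zeta_1\,\dd f''\cdot\int\zeta_2f'(1-f')\,\dd v.
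\]
The limit is symmetric in $\zeta_1$ and $\zeta_2$. Since $f''\ne0$, there is $\eps\ge0$ such that
\[
f'(1-f')\,\dd v=\eps f''(\dd v).
\]
If $\eps=0$, then $f'\in\{0,1\}$ a.e., and $\frac12\in\partial f(0)$ gives $f(v)=v^+$. If $\eps>0$, then $f'$ is Lipschitz and solves the logistic equation with $f'(0)=\frac12$.
\end{proof}

\section{The chain rule and the entropic formula}\label{s4}
We now turn \eqref{key} into the chain rule for $S$. We do so first across level sets of the functions $w_x$, and then show that there are enough of these sets.

\subsection{Additive sets}
Call a Borel set $E$ \emph{$\eps$-additive} if, for all $\nu\in\D$ with $q=\nu(E)\in(0,1)$,
\begin{equation}\label{chain}
S(\nu)=qS(\nu_E)+(1-q)S(\nu_{E^c})+\eps\bigl(q\log q+(1-q)\log(1-q)\bigr).
\end{equation}
Equivalently, the positively homogeneous extension of $S-\eps\Ent$ is additive over $\nu=\mathbf 1_E\nu+\mathbf 1_{E^c}\nu$. Hence the $\eps$-additive sets form an algebra.

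\begin{lem}\label{level}
Let $w$ and $\eps$ be as in Proposition~\ref{temperature}. If $|\{w=\alpha\}|=0$, then $E=\{w>\alpha\}$ is $\eps$-additive.
\end{lem}
\begin{proof}
Fix $\nu$ as in \eqref{chain} and a ball $K$ carrying it.

\smallskip
\noindent\textit{The case $\eps=0$:} Let $\phi\in L^\infty(K)$. Applying \eqref{key} to $\phi-(w-\alpha)^+$ with $v=-\alpha$ gives
\[
\Lambda(\phi)=\max_\pm\Lambda\bigl(\phi-(w-\alpha)^\pm\bigr).
\]
The two functions $s\mapsto\Lambda(\phi-s(w-\alpha)^\pm)$ are convex and nonincreasing on $[0,\infty)$. One of them takes the same value at $0$ and $1$, so it is constant.

Take $\phi_1,\phi_2\in L^\infty(K)$ with $\Lambda(\phi_i)=0$. Let $\phi^\delta$ equal $\phi_1$ on $\{w\ge\alpha+\delta\}$, $\phi_2$ on $\{w\le\alpha-\delta\}$, and $\phi_1\wedge\phi_2$ elsewhere. For large $s$ we have $\phi^\delta-s(w-\alpha)^+\le\phi_2$ and $\phi^\delta-s(w-\alpha)^-\le\phi_1$. Hence $\Lambda(\phi^\delta)\le0$ and $S(\nu)\ge\nu(\phi^\delta)$. Letting $\delta\downarrow0$,
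\[
S(\nu)\ge q\nu_E(\phi_1)+(1-q)\nu_{E^c}(\phi_2).
\]
By \eqref{FM}, this gives ``$\ge$'' in \eqref{chain}. The other inequality is convexity.

\smallskip
\noindent\textit{The case $\eps>0$:} For positive $u$ with $\log u\in L^\infty(K)$, put $N(u)=\exp(\Lambda(\eps\log u)/\eps)$. This functional is nondecreasing and positively homogeneous, hence continuous under uniform convergence of $\log u$. Let $\chi=(1+e^{-w/\eps})^{-1}$. For $\phi=\eps\log(u(1-\chi))$ and $t=e^{v/\eps}-1$, \eqref{key} reads
\[
N(u(1+t\chi))=e^{\Lambda(\phi)/\eps}+(1+t)e^{\Lambda(\phi+w)/\eps}.
\]
So for every $u$, the map $t\mapsto N(u(1+t\chi))$ is affine on $(-1,\infty)$.

Fix $u$. The continuous convex functional $g\mapsto\log N(ue^{g(\chi)})$ on $C[0,1]$ has a subgradient $m$ at zero. The functional is nondecreasing and commutes with constants, so $m$ is a probability measure. Thus $N(ug(\chi))\ge N(u)\exp m(\log g)$ for positive $g\in C[0,1]$. We claim that in fact
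\begin{equation}\label{linear}
N(ug(\chi))=N(u)\,m(g).
\end{equation}

Take distinct nonzero $t_1,\dots,t_n>-1$, and let
\[
g_s(\xi)=\prod_{i=1}^n\frac{1+s_i\xi}{1+t_i\xi},\qquad s\in(-1,\infty)^n.
\]
The function $s\mapsto N(ug_s(\chi))$ is symmetric and affine in each variable. It is therefore a linear combination of the elementary symmetric polynomials in $s$, which are the coefficients of the numerator of $g_s$. Hence $N(ug_s(\chi))=l(g_s)$ for a linear form $l$ on the space
\[
\Bigl\{P(\xi)\Big/\prod_i(1+t_i\xi)\Bigm|\deg P\le n\Bigr\}.
\]
We have $l(g_s)\ge N(u)\exp m(\log g_s)$, with equality at $s=t$. Comparing values and gradients there shows that $l=N(u)m$ on the functions $1$ and $\xi/(1+t_i\xi)$. These form a basis of the space, so \eqref{linear} holds for every $g_s$.

By continuity and homogeneity, it holds for all positive multiples of the $g_s$, with arbitrary $t_i>-1$. The logarithms of these functions form an additive subgroup of $C[0,1]$. Its closure contains the constants and, for all $a\in\R$ and $t>-1$,
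\[
\frac{a\xi}{1+t\xi}=\lim_{j\to\infty}j\log\frac{1+(t+a/j)\xi}{1+t\xi}.
\]
So it contains the closed linear span of these functions. Differentiation in $t$ shows that this span contains all polynomials. This proves \eqref{linear}.

By monotone convergence, \eqref{linear} extends to bounded lower semicontinuous $g$ with $\inf g>0$. Let $\xi_0=(1+e^{-\alpha/\eps})^{-1}$, so that $E=\{\chi>\xi_0\}$. The choice $g=1-\frac12\mathbf 1_{\{\xi_0\}}$ shows that $m(\{\xi_0\})=0$. Consequently
\[
N\bigl(u(a\mathbf 1_E+a'\mathbf 1_{E^c})\bigr)=aN_1(u)+a'N_2(u),\qquad a,a'>0,
\]
for some numbers $N_1(u),N_2(u)$. Letting $a'\downarrow0$ and using monotonicity, we see that $N_1(u)$ depends only on $u|_E$. It is positive, since $\log N_1(u)\ge\nu_E(\log u)-S(\nu_E)/\eps$. The same applies to $N_2$ and $E^c$.

Insert this expression in \eqref{FM}. Maximise first over $a,a'$, and then separately over $u|_E$ and $u|_{E^c}$. For $r\in[0,1]$, the result is
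\[
\eps^{-1}S(r\nu_E+(1-r)\nu_{E^c})=r\log r+(1-r)\log(1-r)+rI_1+(1-r)I_2,
\]
where $I_1=\sup_u\{\nu_E(\log u)-\log N_1(u)\}$ and $I_2$ is defined likewise. The values $r=1$ and $r=0$ identify $I_1$ and $I_2$, and $r=q$ gives \eqref{chain}.
\end{proof}

The constant $\eps$ is the same for all non-constant $w_x$. Indeed, each of them has a level set as in Lemma~\ref{level} that is neither null nor co-null. Given two such sets $E,E'$, we may replace $E'$ by its complement, if necessary, so that $E\cap E'$ and $E^c\cap E'^c$ are both non-null. Applying \eqref{chain} to a measure that gives mass $\frac12$ to each of them shows that the two constants agree. If all the $w_x$ are constant, set $\eps=0$.

Let $\mathcal A$ be the algebra of $\eps$-additive sets, and $\mathcal G=\sigma(\mathcal A)$. Then $\mathcal G$ contains the Borel null sets, and every $w_x$ is $\mathcal G$-measurable. Consider the property
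\begin{equation}\label{G}
\text{on every ball, the trace of $\mathcal G$ is the Borel $\sigma$-field.}
\end{equation}

\begin{lem}\label{generate}
Assumption~\ref{N} implies \eqref{G}.
\end{lem}
\begin{proof}
Suppose that condition (1) holds. Let $\nu,\nu'\in\D$ agree on $\mathcal G$, and let $\mu=\sum p_i\delta_{x_i}$. By \eqref{split} and \eqref{w},
\[
V(\mu,\nu)-S(\nu)=\inf_{\sum p_i\nu_i=\nu}\Bigl\{\sum_ip_iS(\nu_i)-S(\nu)-\sum_ip_i\nu_i(w_{x_i})\Bigr\}.
\]
Given $\eta>0$, choose a finite partition $(E_j)\subset\mathcal A$ and functions $\bar w_i$, constant on its cells, with $\sum_i(\nu+\nu')(|w_{x_i}-\bar w_i|)\le\eta$. Ignore the cells of $\nu$-measure zero. To a decomposition $(\nu_i)$ of $\nu$ associate the decomposition $\nu'_i=\sum_j\nu_i(E_j)\nu'_{E_j}$ of $\nu'$. By \eqref{chain} and convexity of $S$ within each cell,
\[
\sum_ip_iS(\nu_i)-S(\nu)\ge\eps\sum_{i,j}p_i\nu_i(E_j)\log\frac{\nu_i(E_j)}{\nu(E_j)}=\sum_ip_iS(\nu_i')-S(\nu').
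\]
The linear terms for the two decompositions differ by at most $\eta$. By symmetry, $V(\mu,\nu)-S(\nu)=V(\mu,\nu')-S(\nu')$. This extends to $\mu\in\cP_c$ by continuity, so $\nu=\nu'$. In particular, a bounded density on a ball equals its conditional expectation given the trace of $\mathcal G$. This is \eqref{G}.

Suppose that condition (2) holds, and put $\Phi(x)=C_x(\nu_*)$. Translation invariance gives $w_x(\cdot+z)=w_{x-z}-w_{-z}$ a.e., so these translates are $\mathcal G$-measurable. On any ball, so is their average
\[
y\mapsto\int w_x(y+z)\,\nu_*(\dd z)=\Phi(-y)-\Phi(x-y).
\]
These continuous functions, for $x\in\mathbb Q^d$, separate points. Otherwise $\Phi(x-y)-\Phi(x-y')$ would be independent of $x$ for some $y\ne y'$. Then $\Phi$ would be affine on $\mathbb Z(y-y')$, although it tends to $+\infty$ in both directions. A countable separating family of Borel functions generates the Borel $\sigma$-field.
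\end{proof}

\begin{prop}\label{affine}
If \eqref{G} holds, then so does statement {\rm(b)} of Theorem~\ref{main}.
\end{prop}
\begin{proof}
By \eqref{w} and Lemma~\ref{represent}, it suffices to show that $S^\circ=S-\eps\Ent$ is affine. It is lower semicontinuous along sequences in $\D(K)$ that converge in total variation and have uniformly bounded densities. It is continuous on closed segments, because $S$ is convex, finite and lower semicontinuous there.

Let $\nu\in\D$, $|g|\le1$ and $\nu(g)=0$. By \eqref{G}, there are conditional expectations $g_n$ of $g$, on finite partitions from $\mathcal A$, that converge to $g$ in $L^1(\nu)$. Additivity gives
\begin{equation}\label{mid}
S^\circ((1+g_n)\nu)+S^\circ((1-g_n)\nu)=2S^\circ(\nu).
\end{equation}
In the limit we obtain ``$\le$'' for $g$. So $S^\circ$ is midpoint concave, and hence concave.

Now let $|g|\le\frac12$. Put $\nu^+=(1+g)\nu$, $\nu_n=(1+g_n)\nu$ and $\nu_n^*=\frac32\nu^+-\frac12\nu_n\in\D$. Concavity gives $S^\circ(\nu_n)\le3S^\circ(\nu^+)-2S^\circ(\nu_n^*)$. Both sequences converge to $\nu^+$, so lower semicontinuity yields $S^\circ(\nu_n)\to S^\circ(\nu^+)$. The same holds for $-g$, so \eqref{mid} holds for $g$ itself. Thus $S^\circ$ is locally affine in the interior of every segment, and therefore affine.
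\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{endproof}
\begin{proof}
The implication (a)$\Rightarrow$(b) follows from Lemma~\ref{generate} and Proposition~\ref{affine}. The assertion about $S_1$ then follows from Lemma~\ref{one}.

Assume (b). For each ball $K$, the map $x\mapsto k_x\in L^1(K)$ is weakly continuous, hence locally bounded. Let $k(x,y)$ be the upper limit of the averages of $k_x$ over the dyadic cubes containing $y$. Then $k$ is Borel and locally integrable, and $k(x,\cdot)=k_x$ a.e.\ for every $x$. Denote by $I(\pi)$ the expression minimised in \eqref{EOT}. It equals $\int C_x(\pi_x)\,\mu(\dd x)$ whenever the disintegration $\pi_x$ takes values in $\D$.

For $\mu'\in\cP_c$ and $\nu'\in\D$ we have $V(\mu',\nu')\le\int C_x(\nu')\,\mu'(\dd x)$. This follows from \eqref{split} for finitely supported $\mu'$, and by continuity in general. Given $\pi\in\Pi_b(\mu,\nu)$, average its density in $x$ over dyadic cubes of side $2^{-n}$. This gives $\pi^n\in\Pi_b(\mu^n,\nu)$ whose disintegration is constant on each cube. So \eqref{split} yields $V(\mu^n,\nu)\le I(\pi^n)$. The densities converge boundedly a.e., and hence $V(\mu,\nu)\le I(\pi)$.

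Conversely, let $\hat\mu_n$ be the empirical measure of an independent sample $\xi_1,\dots,\xi_n$ from $\mu$. Choose a decomposition $\nu=\frac1n\sum\nu_i$ with
\[
\frac1n\sum_iC_{\xi_i}(\nu_i)<V(\hat\mu_n,\nu)+\frac1n.
\]
For a fixed decomposition, both sides are continuous in the sample. By compactness, the choice can be made a Borel function of the sample with finitely many values. Then $\pi=\E[\frac1n\sum\delta_{\xi_i}\otimes\nu_i]$ is a coupling of $\mu$ and $\nu$ bounded by $n\,\mu\otimes\nu$. Convexity of $C_x$ gives $I(\pi)\le\E[V(\hat\mu_n,\nu)]+\frac1n$, and the right-hand side tends to $V(\mu,\nu)$. This proves (c).

Assume (c), and define
\[
\tV(\nu,\mu)=\inf_{\pi\in\Pi_b(\mu,\nu)}\Bigl\{\int k\,\dd\pi+\eps H(\pi\,|\,\mathrm{Leb}\otimes\nu)\Bigr\}=V(\mu,\nu)+\eps\Ent(\mu)-\eps\Ent(\nu).
\]
This is bounded below in $\mu\in\D(K)$. The expression in braces, with $\nu$ the second marginal of $\pi$, is convex in $\pi$. If $\nu=\sum p_i\nu_i$, it is additive over the decomposition $\pi=\sum p_i\frac{\dd\nu_i}{\dd\nu}(y)\,\pi$. These two facts give \eqref{split} for $\tV$, and (a) follows.
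\end{proof}

\section{Dynamic programming and the form of the running cost}\label{s5}
In this section $L=\ell(\theta)$ depends on the characteristics alone, and $V_T$ is the value on the horizon $[0,T]$. For $\phi\in C_b^\infty(\R^d)$, set
\begin{align*}
\mathscr L_\theta\phi(x)&=b\cdot\nabla\phi(x)+\tfrac12c\cdot D^2\phi(x)+\int\bigl[\phi(x+z)-\phi(x)-h(z)\cdot\nabla\phi(x)\bigr]F(\dd z),\\
\cH\phi(x)&=\sup_\theta\{\mathscr L_\theta\phi(x)-\ell(\theta)\}.
\end{align*}
For bounded uniformly continuous $\phi$, set
\[
Q_T\phi(x)=\sup_{\PP\in\mathfrak P(\delta_x)}\E^{\PP}\Bigl[\phi(X_T)-\int_0^T\ell(\theta_t^{\PP})\,\dd t\Bigr].
\]
Up to signs, these are the Hamiltonian and the dual value function of~\cite{HL}. The operators $Q_T$ commute with translations, so they preserve uniform continuity. We use the standard dynamic programming identity $Q_{2T}=Q_TQ_T$. It rests on the stability of absolutely continuous characteristics under conditioning and concatenation~\cite[Theorem~2.1]{NN}; compare~\cite[Theorem~4.1]{HL}.

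\begin{ass}\label{H}
The cost $\ell$ is not identically infinite, and:
\begin{itemize}
\item[(1)] $\ell(\theta)/\|\theta\|\to\infty$ as $\|\theta\|:=|b|+|c|+\int1\wedge|z|^2\,F(\dd z)\to\infty$;
\item[(2)] $\ell(\theta)=\sup_{\phi\in C_b^\infty}\{\mathscr L_\theta\phi(0)-\cH\phi(0)\}$ for all $\theta$;
\item[(3)] $Q_T\phi(0)=\sup_{\nu\in\D}\{\nu(\phi)-V_T(\delta_0,\nu)\}$ for all $T\le1$ and all bounded uniformly continuous $\phi$.
\end{itemize}
\end{ass}

Condition (2) says that $\ell$ is a closed convex function. When jumps are forbidden, it is ordinary lower semicontinuity. Condition (3) says that the targets in $\D$, the only ones appearing in \eqref{rev}, determine the control problem.

\begin{thm}\label{dynamic}
Let Assumption~\ref{H} hold. Suppose that for $T=2^{-n}$ and all large $n$, the value $V_T$ is reversible and satisfies Assumptions~\ref{R} and~\ref{N}. Then one of the following holds.
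\begin{itemize}
\item[(i)] $\ell(b,c,F)=+\infty$ unless $c=0$ and $F=0$.
\item[(ii)] There are $\eps>0$, $a\ge0$ and a L\'evy triplet $\theta_0=(b_0,c_0,F_0)$ such that
\begin{equation}\label{HC}
\cH\phi=\eps e^{-\phi/\eps}\mathscr L_{\theta_0}e^{\phi/\eps}-a.
\end{equation}
The cost is infinite unless $c=c_0$ and $F=\kappa F_0$ with $\int(\kappa\log\kappa-\kappa+1)\,\dd F_0<\infty$. In that case
\begin{equation}\label{rate}
\ell(\theta)=a+\frac\eps2\Bigl|b-b_0-\int h\,(\kappa-1)\,\dd F_0\Bigr|_{c_0^{-1}}^2+\eps\int(\kappa\log\kappa-\kappa+1)\,\dd F_0,
\end{equation}
where $|\beta|^2_{c_0^{-1}}:=\sup_p\{2p\cdot\beta-p\cdot c_0p\}\in[0,+\infty]$.
\end{itemize}
\end{thm}

The converse is classical. In case (i), the reverse problem has cost $\ell(-b,0,0)$. In case (ii), the total cost is $aT$ plus $\eps$ times the relative entropy with respect to the L\'evy process~\cite{Le12}, and the reverse problem is that of the dual process.

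\begin{proof}
\noindent\textit{The generator:} We first check that
\begin{equation}\label{gen}
\lim_{T\downarrow0}\frac{Q_T\phi(0)-\phi(0)}T=\cH\phi(0),\qquad\phi\in C_b^\infty.
\end{equation}
Constant characteristics give the lower bound. By Assumption~\ref{H}(1), on a bounded subset of $C_b^2$ the supremum defining $\cH$ may be restricted to bounded $\|\theta\|$. So $\cH$ is locally Lipschitz from $C_b^2$ to the bounded functions, and $\cH\phi$ is a Lipschitz function. Given $\eta>0$, choose $g\in C_b^\infty$ with $\cH\phi+\eta\le g\le\cH\phi+3\eta$. For small $T$, the function $u(t,\cdot)=\phi+(T-t)g$ satisfies $\partial_tu+\cH u\le0$. Every law of finite cost has $\E\int_0^T\|\theta_t\|\,\dd t<\infty$, so It\^o's formula gives $Q_T\phi\le\phi+Tg$. This proves \eqref{gen}.

\smallskip
\noindent\textit{A common temperature:} From now on $T=2^{-n}$ with $n$ large. Theorem~\ref{main} gives $V_T(\delta_0,\nu)=\nu(k_T)+\eps_T\Ent(\nu)$. By Assumption~\ref{H}(3) and the Gibbs variational principle,
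\[
Q_T\phi(x)=\begin{cases}\eps_T\log\int e^{\phi(x+z)/\eps_T}R_T(\dd z),&\eps_T>0,\\[2pt]
\operatorname{ess\,sup}_z\{\phi(x+z)-k_T(z)\},&\eps_T=0,\end{cases}
\]
where $R_T=e^{-k_T/\eps_T}\dd z$ has mass at most one. An operator of the second kind commutes with maxima, and so does its square. An operator of the first kind is strictly monotone, so it does not commute with maxima. Its square is of the first kind, with the same temperature and with kernel $R_T*R_T$.

Moreover, an operator of the first kind determines its temperature and kernel. Indeed, the first two derivatives of $s\mapsto Q_T(s\phi)(0)$ at zero are the mean of $\phi$ and $\eps_T^{-1}$ times its variance, under the normalised kernel. Hence $Q_{2T}=Q_TQ_T$ implies that $\eps_T=\eps$ is constant, and that $R_{2T}=R_T*R_T$ if $\eps>0$.

\smallskip
\noindent\textit{The case $\eps=0$:} Let $\psi(z)=|z|^2/(1+|z|^2)$ and $s>0$. Near the origin, $s\psi\le\max_i|\sin z_i|$. So for some $\delta>0$,
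\[
s\psi\le(2s\psi-\delta)\vee\max_{i,\pm}(\pm\sin z_i)\qquad\text{on }\R^d.
\]
Apply $Q_T$ at the origin, and note that $Q_T(2s\psi-\delta)(0)\to-\delta$. By \eqref{gen}, $\cH(s\psi)(0)\le\max_{i,\pm}\cH(\pm\sin z_i)(0)$. This bound does not depend on $s$. So $\ell(\theta)<\infty$ forces $\mathscr L_\theta\psi(0)=\operatorname{tr}c+\int\psi\,\dd F=0$, which is (i).

\smallskip
\noindent\textit{The case $\eps>0$:} The mass of $R_T$ is $e^{-aT/\eps}$ for some $a\ge0$. The normalised measures have convolution roots of every order $2^j$, so they are the marginals of a L\'evy process. Let $\theta_0$ be its triplet. Then \eqref{gen} gives \eqref{HC}.

In Assumption~\ref{H}(2), take $\phi=\eps g$ with $g(0)=0$, and write $p=\nabla g(0)$. We obtain
\begin{multline*}
\frac{\ell(\theta)-a}\eps=\sup_g\Bigl\{(b-b_0)\cdot p-\tfrac12p\cdot c_0p+\tfrac12(c-c_0)\cdot D^2g(0)\\
+\int(g-p\cdot h)\,\dd F-\int(e^g-1-p\cdot h)\,\dd F_0\Bigr\}.
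\end{multline*}
Let $\zeta\in C_c^\infty$ equal one near the origin. Adding a quadratic form times $\zeta(z/\delta)$ to $g$ changes $D^2g(0)$ arbitrarily, and changes the integrals by $o(1)$ as $\delta\downarrow0$. So the supremum is infinite unless $c=c_0$.

Over functions $g$ vanishing near the origin, the variational formula for entropy gives the value $I=\int(\kappa\log\kappa-\kappa+1)\,\dd F_0$ if $F=\kappa F_0$, and $+\infty$ otherwise. Suppose that $I<\infty$. Since $(\sqrt\kappa-1)^2\le\kappa\log\kappa-\kappa+1$, the Cauchy--Schwarz inequality gives $\int(1\wedge|z|)|\kappa-1|\,\dd F_0<\infty$. With $\beta=b-b_0-\int h(\kappa-1)\,\dd F_0$, the expression in braces becomes
\[
p\cdot\beta-\tfrac12p\cdot c_0p+\int(\kappa g-e^g+1)\,\dd F_0.
\]
The integral is at most $I$. Adding a linear form times $\zeta(z/\delta)$ changes $p$ arbitrarily, and changes the integral by $o(1)$. So the two parts can be maximised separately, which gives \eqref{rate}.
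\end{proof}

\section{Applications of the characterisation}\label{s6}
We first specialise the results to continuous semimartingales, where all hypotheses can be read off the cost. We then settle the question for the Schr\"odinger--Bass problem. Finally, we use Theorem~\ref{main} to show that a symmetric static problem has no regular control formulation.

\subsection{Continuous semimartingales}
\begin{cor}\label{continuous}
Let $U\subset\mathbb S_+^d$ be closed and convex, and let $\Theta=\R^d\times U\times\{0\}$. Let $\ell:\Theta\to[0,\infty)$ be convex, lower semicontinuous and superlinear, and let it satisfy \eqref{shift}. Suppose that $\ell(b,c_*,0)\le M(1+|b|^r)$ for some $c_*\in U$ and $M,r>0$. Then $V_T$ is reversible for all $T\in(0,1)$ if and only if either $U=\{0\}$, or $U=\{c_0\}$ with $c_0$ invertible and
\[
\ell(b,c_0,0)=a+\tfrac\eps2(b-b_0)\cdot c_0^{-1}(b-b_0)
\]
for some $a\ge0$, $\eps>0$ and $b_0\in\R^d$.
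\end{cor}
\begin{proof}
Only necessity needs proof. The value is lower semicontinuous by~\cite[Proposition~2.8]{HL}. Consider
\[
\dd Y_t=-\frac{sY_t}{1-|Y_t|^2}\,\dd t+c_*^{1/2}\,\dd W_t,\qquad Y_0=0.
\]
For large $s$, its generator applied to $(1-|y|^2)^{-r}$ is bounded above on the unit ball. Hence $Y$ stays in that ball and has finite cost. Proposition~\ref{free} now gives Assumptions~\ref{R} and~\ref{N}.

To check Assumption~\ref{H}(3), follow a given law until it leaves $B(0,R)$, and then continue with the increments of $Y$. The terminal law $\nu$ has compact support, and the loss in payoff vanishes as $R\to\infty$. Next convolve $\nu$ with the uniform law on $B(0,\delta)$. The result lies in $\D$. By \eqref{shift} and Jensen's inequality, its cost is at most $(1+\varrho(\delta/T))V_T(\delta_0,\nu)+\varrho(\delta/T)$. So Theorem~\ref{dynamic} applies. In case (ii), $F_0=0$, and $c_0$ is invertible because every drift is allowed.
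\end{proof}

For Brownian noise, the cost $|b|^r$ with $r>1$ is thus reversible on all horizons only if $r=2$. A positive definite quadratic cost is so only if it is a multiple of $|b|^2$. The proportionality between noise covariance and inverse control cost, assumed in linearly solvable control~\cite{Ka}, is therefore forced by time symmetry.

\begin{rem}\label{bottleneck}
Take $\ell=|b|^2+|c|^2$ and $U=\mathbb S_+^d$. By Corollary~\ref{continuous}, some $V_T$ with $T<1$ is irreversible. By Proposition~\ref{free}, Theorem~\ref{main} and translation invariance, $V_T(\delta_0,\cdot)$ is not of the form (b). Now allow only deterministic motion, with cost $|b|^2$, up to time $1-T$. Afterwards use $\ell$, with infinite cost unless $X_{1-T}=0$. The value is
\[
V(\mu,\nu)=\frac1{1-T}\int|x|^2\,\mu(\dd x)+V_T(\delta_0,\nu).
\]
It satisfies Assumption~\ref{R} and is reversible with $\tV=0$, but (b) fails. So Assumption~\ref{N} cannot be omitted.
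\end{rem}

\subsection{The Schr\"odinger--Bass problem}
Henry-Labord\`ere, Loeper, Mazhar, Pham and Touzi~\cite{HLMPT} study continuous semimartingales with the cost
\[
\ell(b,c)=\tfrac12|b|^2+\tfrac\beta2|c^{1/2}-I_d|^2,\qquad\beta>0.
\]
Formally, $\beta=\infty$ is Schr\"odinger's problem. No version of \eqref{schr} survives at finite $\beta$.

\begin{cor}
For every $\beta\in(0,\infty)$, the Schr\"odinger--Bass value is not reversible.
\end{cor}
\begin{proof}
By~\cite[Lemmas~2.2 and~4.1]{HLMPT}, $V$ is finite on laws with finite second moments and is continuous in its second argument for the Wasserstein distance $W_2$. Add $(1-t)(X_0'-X_0)$ to the paths, with $X_0'\sim\mu'$, and project the characteristics on the natural filtration. This gives, for all $\eta>0$,
\[
V(\mu',\nu)\le(1+\eta)V(\mu,\nu)+\tfrac12(1+\eta^{-1})W_2^2(\mu,\mu').
\]
Also $C_x(\nu)\ge\frac12|x-\int y\,\nu(\dd y)|^2$. Hence Assumptions~\ref{R} and~\ref{N}(2) hold.

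Suppose that $V$ is reversible, so that (b) holds. Straight paths show that $C_0$ is bounded on each $\D(K)$. Testing with uniform laws on small sets where $k_0$ is bounded, we find $\eps=0$. So $C_0$ is affine on $\D$, and by continuity on all laws with finite second moment. But $C_0$ vanishes at the standard Gaussian. That law is the average of its two conditionings on opposite half-spaces, which have nonzero means and hence positive cost.
\end{proof}

\subsection{Quadratically regularised transport}
For $\beta>0$, let
\[
\mathcal Q(\mu,\nu)=\inf_\pi\Bigl\{\int|x-y|^2\,\dd\pi+\beta\chi^2(\pi\,|\,\mu\otimes\nu)\Bigr\},
\]
where the infimum is over all couplings. Let $\mathcal E_\eps$ be defined likewise, with $\eps H$ in place of $\beta\chi^2$. Up to boundary terms, $\mathcal E_\eps$ is a value of the form \eqref{SOT}. This fails for $\mathcal Q$, even if jumps and path dependence are allowed.

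\begin{cor}
No value \eqref{SOT} satisfying Assumption~\ref{R} has the form $V(\mu,\nu)=\mathcal Q(\mu,\nu)+A(\mu)+B(\nu)$ on $\D\times\D$, with $A,B:\D\to\R$.
\end{cor}
\begin{proof}
Both $\mathcal Q$ and $\mathcal E_\eps$ are weakly continuous on $\cP(K)\times\cP(K)$. Indeed, composing a coupling with optimal couplings of the marginals does not increase the divergence, as in~\cite{EN}.

Suppose that $V$ exists. Since $\mathcal Q$ is symmetric, \eqref{rev} holds with $\tV=V$ and $S_0=S_1=B-A$. By continuity, $A$ and the formula for $V$ extend to $\mu\in\cP_c$. Thus
\[
C_x(\nu)=\int|x-y|^2\,\nu(\dd y)+A(\delta_x)+B(\nu),
\]
and $w_x(y)-2x\cdot y$ is constant in $y$. So \eqref{G} holds, and Proposition~\ref{affine} shows that $B-\eps\Ent$ is affine for some $\eps\ge0$.

Let $\mu=(1-p)\delta_0+p\delta_x$. By \eqref{split}, $V(\mu,\nu)=\mathcal E_\eps(\mu,\nu)+B(\nu)$ up to a term independent of $\nu$. Hence $\mathcal Q(\mu,\nu)-\mathcal E_\eps(\mu,\nu)$ is constant in $\nu\in\D$, and by continuity in $\nu\in\cP_c$. It vanishes at Dirac masses, so it vanishes identically. Take $\nu=\mu$ and let $|x|\to\infty$, so that the optimal couplings become diagonal. We obtain $\beta=-\eps(p\log p+(1-p)\log(1-p))$ for all $p\in(0,1)$, which is impossible.
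\end{proof}

\end{document}
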